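# A Short Convergence Proof for Trust Region Rosenbrock Methods for Gradient Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Kelley, Liao and Tam introduced a second order Rosenbrock method for gradient systems in which a trust region rule selects the time step. We give a short proof of their main theorem: for a $C^2$ potential, if the iterates converge to a local minimizer with positive definite Hessian, then the time step tends to infinity and the convergence is superlinear. The proof needs only Taylor's theorem and three elementary scalar inequalities. It holds whenever the constant $\tau$ in the sufficient decrease test is below $(1+2\sqrt2)/8\approx0.4786$. This range contains the one covered by the original argument, and an example shows that it cannot be enlarged. We also give a short proof of their global theorem for bounded iterates.

**Keywords:** Trust region method, Rosenbrock method, gradient system, sufficient decrease, superlinear convergence.

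## 1. Introduction

Let $f:R^n\to R$ be twice continuously differentiable. One way to approach the problem

$$\min_{x\in R^n} f(x)$$

is to follow the gradient system

$$\frac{dx(t)}{dt}=-\nabla f(x(t)),\qquad x(0)=x_0, \tag{1.1}$$

to an equilibrium. When only the equilibrium matters, the time step can be chosen by watching the decrease of $f$ instead of the local error. Higham [1] analyzed such a rule for the linearized implicit Euler scheme, which is a Levenberg-Marquardt method, and proved global and superlinear convergence. Luo [2] combined second order Runge-Kutta formulas with a line search.

Luo, Kelley, Liao and Tam [3] applied a trust region rule to a two-stage Rosenbrock scheme. A Levenberg-Marquardt step solves a trust region subproblem, so it gives a sufficient decrease of the quadratic model by a theorem of Powell [4]. A Rosenbrock step need not do so, and the algorithm of [3] therefore tests for sufficient decrease, with a small constant $\tau$. The main result, [3, Theorem 3.3], is superlinear convergence at a nondegenerate minimizer. The difficulty is to show that the test is eventually passed, whatever the time step may be.

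In [3] this is done by differentiating three auxiliary rational functions, finding their intervals of monotonicity, and running a separate chain of estimates for each of two ranges of the time step. A further estimate controls the reduction ratio, and the Dennis-Moré criterion gives the rate. The argument covers $\tau<(11\sqrt2-12)/8\approx0.4445$; see [3, (3.34) and (3.36)]. We know of no simpler proof in the literature. Our comparisons and equation numbers refer to the 2006 preprint, as we have not consulted the full text of the journal version.

Here we replace the study of the auxiliary functions by a two-sided bound on the factor that multiplies each eigencomponent of the gradient. Multiplying the two sides of this bound gives sufficient decrease with the best possible constant,

$$\kappa=\frac{1+2\sqrt2}{8}\approx0.4786. \tag{1.2}$$

The same estimate controls the ratio, and the rate follows by taking the limit of one matrix.

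Several ingredients are borrowed. From [3] we keep the linearization of the second stage, the diagonalization of the Hessian, the comparison of the inverse time step with the norm of the Hessian, and the first inequality in (3.5) below. The number $\kappa$ appears in [3, (3.15)] as a local minimum value, although a smaller constant is obtained there in the end. Multiplying an upper and a lower bound is the familiar device behind the Kantorovich inequality. The outlines of both convergence proofs are the usual ones for trust region methods, as in [1, 3]. No result of these papers is used.

Section 2 recalls the algorithm. Section 3 proves the global and the local theorem. Section 4 shows that the condition $\tau<\kappa$ is needed, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm.

## 2. Trust region Rosenbrock methods

The Rosenbrock scheme has the coefficients

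$$a=1-\frac{\sqrt2}{2},\qquad b=\frac{\sqrt2-1}{2}.$$

They satisfy

$$0<b<a<\frac12,\qquad a+b=\frac12,\qquad 1-\frac ba=a,\qquad \frac1{4b}=1+b,\qquad \frac{1-b^2}{2}=\kappa. \tag{2.1}$$

The following is Algorithm 2.1 of [3] for the system (1.1). The time step is $1/\lambda_k$.

**Algorithm 2.1** ***Trust Region Rosenbrock Method***

**Step 0: Parameters.** Take $x_0\in R^n$, $\lambda_0>0$, $0<\tau<\eta_1\le\frac12\le\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. Put $k=0$.

**Step 1: Model.** Put $g_k=\nabla f(x_k)$, $G_k=\nabla^2f(x_k)$, $A_k=\lambda_kI+aG_k$ and
$$q_k(s)=g_k^Ts+\tfrac12s^TG_ks.$$

**Step 2: Trial step.** If $A_k$ is not positive definite, put $\rho_k=-1$ and pass to Step 4. Otherwise put
$$d_k=-A_k^{-1}g_k,\qquad s_k=-A_k^{-1}\nabla f(x_k+bd_k). \tag{2.2}$$

**Step 3: Test and ratio.** If
$$-q_k(s_k)\ge\tau\sigma_k,\qquad\text{where}\quad \sigma_k=\|g_k\|\min\{\|s_k\|,\ \|g_k\|/\|G_k\|\}, \tag{2.3}$$
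put $\rho_k=\big(f(x_k+s_k)-f(x_k)\big)/q_k(s_k)$. Otherwise put $\rho_k=-1$.

**Step 4: New point.** Put $x_{k+1}=x_k+s_k$ if $\rho_k>0$, and $x_{k+1}=x_k$ if not.

**Step 5: New time step.** Put
$$\lambda_{k+1}=\begin{cases}10\lambda_k,&\rho_k<0,\\ \gamma_2\lambda_k,&0\le\rho_k<\eta_1,\\ \lambda_k,&\eta_1\le\rho_k<\eta_2,\\ \gamma_1\lambda_k,&\rho_k\ge\eta_2,\end{cases} \tag{2.4}$$
and return to Step 1 with $k+1$ in place of $k$.

The algorithm stops at a stationary point, so we consider infinite runs with $g_k\ne0$ for all $k$. We read $\|g_k\|/\|G_k\|$ as $+\infty$ if $G_k=0$, and put $\rho_k=-1$ if $s_k=0$. The values $f(x_k)$ never increase. In [3], $\tau$ is required to be small, and $\tau=10^{-4}$ is suggested.

## 3. The convergence analysis

We begin with the global result, [3, Theorem 3.1]. The local analysis does not depend on it.

**Theorem 3.1** *Let $f\in C^2(R^n)$, and suppose that the iterates $x_k$ of Algorithm 2.1 are bounded. Then*

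$$\liminf_{k\to\infty}\|g_k\|=0\qquad\text{or}\qquad\liminf_{k\to\infty}\|\nabla f(x_k+bd_k)\|=0,$$

*where the second limit is taken over the indices for which $d_k$ is defined.*

**Proof.** Suppose that both norms are at least $\delta>0$ for large $k$. The sequences $g_k$ and $G_k$ are bounded.

Along any subsequence on which $\lambda_k\to\infty$, we have $\lambda_kA_k^{-1}\to I$. Hence $A_k\succ0$ eventually, $d_k\to0$, and $\lambda_ks_k=-g_k+o(1)$. Therefore $s_k\to0$ and $-g_k^Ts_k=(1+o(1))\|g_k\|\|s_k\|$. Both $-q_k(s_k)$ and $f(x_k)-f(x_k+s_k)$ differ from this quantity by $O(\|s_k\|^2)$. So (2.3) holds eventually and $\rho_k\to1$ along the subsequence. It follows that there is a threshold above which (2.4) always reduces $\lambda_k$. Thus $\{\lambda_k\}$ is bounded.

By (2.4) again, $\rho_k\ge\eta_1$ for infinitely many $k$. For large such $k$, (2.2) gives $\|s_k\|\ge\delta/\|A_k\|$. Hence the decrease $f(x_k)-f(x_{k+1})\ge\eta_1\tau\sigma_k$ is bounded away from zero on these indices. This is impossible, because $f(x_k)$ is nonincreasing and bounded. □

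For the local result we first examine the step on a convex quadratic $q(s)=g^Ts+\frac12s^TGs$, with $G$ symmetric positive definite. For $\lambda>0$, put $A=\lambda I+aG$ and $d=-A^{-1}g$. The step (2.2) becomes

$$\hat s=-A^{-1}(g+bGd)=(I-bA^{-1}G)\,d. \tag{3.1}$$

To an eigenvalue $\mu$ of $G$ corresponds the eigenvalue $1-bv$ of the symmetric matrix $I-bA^{-1}G$, where $v=\mu/(\lambda+a\mu)$. Since $0<v<1/a$, (2.1) gives

$$a<1-bv<1,\qquad\text{and hence}\qquad a\|d\|\le\|\hat s\|\le\|d\|. \tag{3.2}$$

**Lemma 3.2** *For every symmetric $G\succ0$, every $g\in R^n$ and every $\lambda>0$, the step (3.1) satisfies*

$$-q(\hat s)\ge\kappa\,\|g\|\min\{\|\hat s\|,\ \|g\|/\|G\|\}. \tag{3.3}$$

**Proof.** Put $N=\max\{\|G\|,2\lambda\}$. On an eigenvector of $G$ with eigenvalue $\mu$, the map $g\mapsto-\hat s$ is multiplication by $p=(1-bv)/(\lambda+a\mu)>0$. Using (2.1) and $N\ge\max\{\lambda+a\mu,\mu\}$, we get

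$$\begin{aligned}
(\lambda+\mu/2)\,p&=(1+bv)(1-bv)\le1,\\
\mu p&=v(1-bv)\le 1/(4b)=1+b,\\
Np&\ge\max\{1,v\}\,(1-bv)\ge1-b.
\end{aligned} \tag{3.4}$$

The last inequality is clear if $v\le1$. If $v>1$, it holds because $v(1-bv)-(1-b)=(v-1)(1-bv-b)$ and $1-bv>a>b$.

The first line of (3.4) gives $p-\frac12\mu p^2\ge\lambda p^2$. The other two lines, together with $\mu\le N$, give

$$0\le(1+b-\mu p)(Np-1+b)\le 2N\left(p-\tfrac12\mu p^2\right)-(1-b^2),$$

that is, $p-\frac12\mu p^2\ge\kappa/N$. If $\bar g_i$ are the coordinates of $g$ in an orthonormal eigenbasis of $G$, then $-q(\hat s)=\sum_i(p_i-\frac12\mu_ip_i^2)\bar g_i^2$. Therefore

$$-q(\hat s)\ge\lambda\|\hat s\|^2\qquad\text{and}\qquad -q(\hat s)\ge\kappa\|g\|^2/N. \tag{3.5}$$

If $N=\|G\|$, the second bound implies (3.3). If $N=2\lambda$, the geometric mean of the two bounds is $\sqrt{\kappa/2}\,\|g\|\|\hat s\|$, and $\sqrt{\kappa/2}>\kappa$ because $\kappa<\frac12$. □

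We can now prove the main theorem, [3, Theorem 3.3].

**Theorem 3.3** *Let $f\in C^2(R^n)$ and $\tau<\kappa=(1+2\sqrt2)/8$. Suppose that the iterates of Algorithm 2.1 converge to a local minimizer $x^\star$ at which $G_\star=\nabla^2f(x^\star)$ is positive definite. Then there are positive constants $\varepsilon,m,M$ such that*

$$mI\preceq\nabla^2f(x)\preceq MI\qquad\text{whenever }\|x-x^\star\|\le\varepsilon. \tag{3.6}$$

*Moreover, $\lambda_k\to0$ and $\|x_{k+1}-x^\star\|=o(\|x_k-x^\star\|)$.*

**Proof.** Continuity of the Hessian gives (3.6). For large $k$ we then have $A_k\succeq amI$, whatever the value of $\lambda_k$. So $d_k$ and $s_k$ are defined, $\|A_k^{-1}\|\le1/(am)$, and $\|d_k\|=O(\|g_k\|)\to0$.

Let $\hat s_k$ be the step (3.1) formed from $g_k$, $G_k$ and $\lambda_k$. By Taylor's theorem, $\nabla f(x_k+bd_k)=g_k+bG_kd_k+o(\|d_k\|)$. Hence $s_k=\hat s_k+o(\|d_k\|)$, and (3.2) yields

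$$s_k=\hat s_k+o(\|\hat s_k\|),\qquad 0<\|s_k\|=O(\|g_k\|). \tag{3.7}$$

The second relation and $\|G_k\|\le M$ show that $\|g_k\|\|s_k\|$ and $\|s_k\|^2$ are both $O(\sigma_k)$. Consequently,

$$q_k(s_k)-q_k(\hat s_k)=\left(g_k+\tfrac12G_k(s_k+\hat s_k)\right)^T(s_k-\hat s_k)=o(\|g_k\|\|s_k\|)=o(\sigma_k).$$

Since $\|\hat s_k\|/\|s_k\|\to1$, Lemma 3.2 now gives $-q_k(s_k)\ge(\kappa-o(1))\sigma_k$. As $\tau<\kappa$, the test (2.3) is passed for all large $k$, and Taylor's theorem gives

$$|\rho_k-1|=\frac{|f(x_k+s_k)-f(x_k)-q_k(s_k)|}{-q_k(s_k)}\le\frac{o(\|s_k\|^2)}{\tau\sigma_k}\to0.$$

Thus $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\gamma_1\lambda_k$ for all large $k$. In particular, $\lambda_k\to0$.

It follows that $A_k\to aG_\star$. By (3.1) and (2.1), $\hat s_k=-P_kg_k$ with

$$P_k=(I-bA_k^{-1}G_k)A_k^{-1}\to(1-b/a)(aG_\star)^{-1}=G_\star^{-1}.$$

Put $e_k=x_k-x^\star$. Since $g_k=G_\star e_k+o(\|e_k\|)$, (3.7) gives $s_k=-e_k+o(\|e_k\|)$. Therefore $e_{k+1}=e_k+s_k=o(\|e_k\|)$. □

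## 4. A limiting example

The inequalities in Step 0 allow any $\tau<\frac12$. The following example, which plays no part in the proofs above, shows that Theorem 3.3 fails for each such $\tau$ that it excludes.

**Proposition 4.1** *Let $\kappa\le\tau<\frac12$, $\eta_1=\eta_2=\frac12$, $\gamma_1=\frac1{10}$ and $\lambda_0=2b-a\approx0.1213$. Let $f(x)=x^2/2+x^3/6$ on $R$. For every sufficiently small $x_0>0$, the iterates of Algorithm 2.1 converge to the local minimizer $0$, where $f''(0)=1$. However, $\lambda_k$ alternates between $\lambda_0$ and $10\lambda_0$, and the convergence is not superlinear.*

**Proof.** Consider one iteration from a small $x>0$, and drop the index. We have $g=x+x^2/2$ and $G=1+x$. Put $v=G/A$ and write $s=-tg/G$. Since $f'(x+bd)=g+bGd+b^2d^2/2$, we find

$$t=v(1-bv)+\frac{b^2vg}{2A^2},\qquad -q(s)=\frac{1-(1-t)^2}{2}\,\frac{g^2}{G},\qquad \sigma=\min\{t,1\}\,\frac{g^2}{G}.$$

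Suppose $\lambda=\lambda_0$. Then $A=2b+O(x)$ and $v=1/(2b)+O(x)$. The function $v(1-bv)$ has its maximum $1+b$ at $1/(2b)$, so

$$t=1+b+\frac{x}{16b}+O(x^2)>1+b.$$

Hence $-q(s)<\kappa\sigma\le\tau\sigma$. The step is rejected and $\lambda$ becomes $10\lambda_0$.

Suppose $\lambda=10\lambda_0$, which exceeds $1$. As $x\to0$, $v$ tends to $1/(10\lambda_0+a)\in(0,1)$, so $t$ tends to some $t_1\in(0,1)$. For small $x$ we get $-q(s)=(1-t/2)\sigma\ge\tau\sigma$ and $\rho=1+s^3/(6q(s))=1+O(x)$. The step is accepted, $\lambda$ returns to $\lambda_0$, and the new point is $(1-t_1+O(x))\,x$.

By induction the iterates stay positive and tend to $0$, while $x_{k+1}=x_k$ for every even $k$. □

## 5. Final remarks

The local theory of the trust region Rosenbrock method reduces to the three inequalities (3.4). They give an analogue of Powell's sufficient decrease bound for the Rosenbrock step on convex quadratics, valid for every time step, with $\kappa$ in place of $\frac12$. Everything else in the local proof is Taylor's theorem. By Theorem 3.3 and Proposition 4.1, the condition $\tau<\kappa$ describes exactly the values of $\tau$ for which the local theorem holds for all admissible choices of the other parameters.

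## References

[1] D. J. Higham (1999), *Trust region algorithms and timestep selection*, SIAM J. Numer. Anal., Vol. 37, pp. 194-210.

[2] X.-L. Luo (2005), *Singly diagonally implicit Runge-Kutta methods combining line search techniques for unconstrained optimization*, Journal of Computational Mathematics, Vol. 23, pp. 153-164.

[3] X.-L. Luo, C. T. Kelley, L.-Z. Liao and H. W. Tam (2006), *Combining trust region techniques and Rosenbrock methods for gradient systems*, preprint, March 28, 2006. Journal version: *Combining trust-region techniques and Rosenbrock methods to compute stationary points*, Journal of Optimization Theory and Applications, Vol. 140 (2009), pp. 265-286.

[4] M. J. D. Powell (1975), *Convergence properties of a class of minimization algorithms*, in: O. L. Mangasarian, R. R. Meyer and S. M. Robinson, eds., Nonlinear Programming 2, Academic Press, New York, pp. 1-27.
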